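# The Limits of Tightening Counterfactual Bounds by Merging Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation can usually only be bounded, and a covariate narrows the bounds. Sani and Mastakouri showed that part of this gain survives when the covariate appears only in an external dataset that omits the treatment. We study how much of it must be lost. We allow finitely many treatments and outcomes. The target and external datasets share one population, and treatment is assigned independently of the covariate and the responses, with known probabilities. The *merging gap* of a counterfactual expectation is the worst-case excess of its sharp upper bound from the two datasets over its sharp upper bound from joint data.

Apart from additive queries, which the target dataset already identifies, the gap vanishes exactly when the external allocation is uniform and the query is an M-concave function of the outcome counts plus an additive term. For two treatments this means a tree metric plus an additive term. For two equally likely treatments and a symmetric query, the gap *equals* the Gromov hyperbolicity of the query. For $m$ equally likely treatments we determine the gap of every query within a factor $O(m^2)$, and for any other allocation within a factor depending only on that allocation. Neither factor depends on the number of outcomes.

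## 1 Introduction

Whether a treatment was responsible for a patient's outcome depends on potential outcomes that are never observed together. Even a randomized trial therefore gives only bounds on the Probabilities of Causation (PoC) (Tian and Pearl 2000). A covariate $Y$ narrows these bounds if it is recorded along with the treatment $X$ and the outcome $Z$ (Dawid, Musio and Murtas 2017).

Often no dataset records all three. Following Gresele et al. (2022) and Sani, Mastakouri and Janzing (2023), Sani and Mastakouri (2023) merge a *target* dataset on $(Z,X)$ with an *external* dataset on $(Z,Y)$. For binary $X$ and $Z$, they compute the most conservative bound of Dawid et al. that is compatible with both. They close by suggesting an extension to other counterfactuals. The bound from joint data is the most that any such extension could achieve. We ask when it is reached, and by how much it is missed otherwise.

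For example, suppose a trial studies a side effect of a medication, and a registry records the side effect and a genotype but not who was medicated. If half of the registry was medicated, merging always recovers the joint-data upper bound on the probability that the medication is necessary and sufficient for the side effect. If two thirds were medicated, it can miss by $1/4$. Now return to one half and grade the side effect on five levels. The upper bound on the probability that the medication worsens the grade can miss by $3/5$. Yet the upper bound on the expected number of grades by which it worsens loses nothing. We show that the last two queries differ because only the second comes from distance in a tree.

Sharp bounds are known for multivalued PoC (Shu and Li 2026) and for general outcomes with covariates (Ji, Lei and Spector 2023; Demuru, Musio and Dawid 2026). Where these works use a covariate, it is recorded with the treatment. The closest observation to ours is in the appendix of Sani and Mastakouri (2023): at treatment probability $1/2$, their upper bound does not depend on the unidentified parameters. Other bounds that depend only on a pooled distribution occur in Lai and Robbins (1976) for expected maxima, and in the pairing of points through a tree median (Gerstel and Zaks 1994). We characterize all queries for which merging is lossless and quantify the loss for the others. That M-concavity suffices can also be deduced from valuated matroid intersection (Murota 1996), which extends the transversal theorem of Rado (1942). Our proof is self-contained and tolerates violations of M-concavity.

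**Structure and Contributions.** We fix the model in §2 and the joint-data bound in §3. In §4 we compute the merging gap for binary variables (Theorem 1) and for symmetric queries with two equally likely treatments (Theorem 2). We then bound it from both sides for every query and allocation (Theorems 3 and 4), and derive the characterization and symbolic bounds. We discuss limitations in §5. Proofs are in the Appendix.

## 2 Preliminaries

We use structural causal models (Pearl 2009) with graph $X\to Z\leftarrow Y$. The treatment $X$ has $m\ge2$ values $1,\dots,m$, called *arms*. When $m=2$, arm 2 is the control. The outcome $Z$ lies in a set $\mathcal Z$ of size $n\ge2$, and $Y$ takes any finite number of values.

A *model* is a joint law of $Y$ and the potential outcomes $(Z_1,\dots,Z_m)$. The treatment is independent of these variables, and $Z=Z_X$. Every such law is realized on the graph above: let the noise of $Z$ contain one response vector for each value of $Y$.

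A *profile* $\mu=(\mu_1,\dots,\mu_m)$ is a tuple of distributions on $\mathcal Z$. A model has one profile $\mu^y$ for each stratum, given by $\mu^y_x(a)=P(Z_x=a\mid Y=y)$. We write $e_a$ for the point mass at $a$.

## 3 Probabilities of Causation

A *query* is a function $f:\mathcal Z^m\to\mathbb R$, and the quantity of interest is $E f(Z_1,\dots,Z_m)$. For $m=2$ and $\mathcal Z=\{0,1\}$, the Probability of Necessity and Sufficiency is
$$PNS=P(Z_1=1,\ Z_2=0).$$
We discuss upper bounds, since lower bounds follow by replacing $f$ with $-f$.

Let $T_f(\mu)$ be the maximum of $Ef$ over all couplings of $\mu_1,\dots,\mu_m$. Linear programming duality gives
$$T_f(\mu)=\min\Big\{\sum_{x,a}\mu_x(a)u_x(a)\ :\ \sum_x u_x(z_x)\ge f(z)\text{ for all }z\Big\}.\tag{1}$$
In particular, $T_f$ is a minimum of finitely many linear functions.

The joint distribution of $(Z,X,Y)$ identifies every $\mu^y$ and leaves the couplings free. The sharp upper bound from joint data is therefore
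$$U^{\rm joint}=\sum_y P(y)\,T_f(\mu^y).\tag{2}$$
For $PNS$ this is the bound of Dawid, Musio and Murtas (2017).

A query is *additive* if $f(z)=\sum_x h_x(z_x)$. A trial identifies its expectation. A query is *symmetric* if permuting its arguments does not change it, and we then regard it as a function of a multiset of $m$ outcomes.

## 4 Merging Target and External Datasets

Both datasets come from the same model. The target dataset identifies $\sum_yP(y)\mu^y_x$ for every arm $x$. The external dataset uses a known *allocation* $p=(p_1,\dots,p_m)$ with all $p_x>0$, and does not record $X$. Write $\bar\mu=\sum_xp_x\mu_x$ for the *pooled law* of a profile. The external dataset identifies $P(y)$ and
$$q_y=P^E(Z\in\cdot\mid Y=y)=\overline{\mu^y}.$$
The allocation is *balanced* if every $p_x=1/m$.

The sharp upper bound from the two datasets, $U^{\rm merge}$, is the maximum of $U^{\rm joint}$ over all models with the same data. No valid bound computed from these data can be smaller. The **merging gap** is
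$$G_p(f)=\sup_{\text{models}}\big(U^{\rm merge}-U^{\rm joint}\big).$$
Equivalently, it is the supremum of the difference in $U^{\rm joint}$ between two models with the same data. We call merging *lossless* when $G_p(f)=0$.

### 4.1 Binary Treatment and Outcome

We begin in the setting of Sani and Mastakouri.

**Theorem 1.** *Let $m=n=2$ and let $f$ be the $PNS$ query. Then*
$$G_p(f)=\frac{|p_1-p_2|}{2\max\{p_1,p_2\}},\qquad G_p(-f)=\frac12 .$$
*Both values are attained with a binary covariate.*

The zero at $p_1=p_2$ is their observation mentioned in §1. The second identity gives the worst-case cost of the known fact that this merging cannot raise the lower bound on $PNS$ (Gresele et al. 2022; Sani and Mastakouri 2023).

### 4.2 Two Balanced Arms With Any Finite Outcome

The *hyperbolicity* $\operatorname{hyp}(f)$ of a symmetric query is the least $\delta\ge0$ such that
$$f(Saa')+f(Sbb')\le\max\big\{f(Sab)+f(Sa'b'),\ f(Sab')+f(Sa'b)\big\}+2\delta\tag{3}$$
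for every multiset $S$ of $m-2$ outcomes and all outcomes $a,a',b,b'$, repetitions allowed. Here $Saa'$ denotes $S$ with $a$ and $a'$ added.

When $m=2$ and $f$ is a metric, this is the four-point hyperbolicity of Gromov (1987). It vanishes exactly for *tree metrics*, the path distances between nodes of a tree with nonnegative edge lengths (Buneman 1974). We allow distinct outcomes to be at distance zero.

**Theorem 2.** *Let $m=2$, let $p$ be balanced and let $f$ be symmetric. Then*
$$G_p(f)=\operatorname{hyp}(f).$$
*The gap is attained with a binary covariate and at most four outcome values.*

For example, $\max\{0,z_1-z_2\}$ is $\frac12|z_1-z_2|$ plus an additive term, so its gap is zero. The squared effect $(z_1-z_2)^2$ behaves differently. For outcomes $a\le b\le c\le d$, the two largest sums in (3) differ by $2(b-a)(d-c)$. If $\{0,\frac12,1\}\subseteq\mathcal Z\subseteq[0,1]$, its gap is therefore exactly $1/4$.

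### 4.3 Any Number of Balanced Arms

For a general query, let $f^s$ be its average over all permutations of the arms, and put $\operatorname{hyp}(f)=\operatorname{hyp}(f^s)$. Its *asymmetry* is
$$\operatorname{asym}(f)=\min_{h\text{ additive}}\ \max_{z,\sigma}\ \big[(f-h)(\sigma z)-(f-h)(z)\big],$$
where $\sigma$ ranges over permutations of the coordinates. Both quantities are nonnegative, and neither changes when an additive query is added to $f$.

**Theorem 3.** *Let $p$ be balanced. For every query $f$,*
$$\max\Big\{\operatorname{asym}(f),\ \tfrac13\operatorname{hyp}(f)\Big\}\ \le\ G_p(f)\ \le\ 2\operatorname{asym}(f)+5m(m-1)\operatorname{hyp}(f).$$
*The order $m^2$ is optimal: for $n=m$, some symmetric query has $\operatorname{hyp}(f)=1$ and $G_p(f)=m(m-1)/2$.*

The constants depend neither on $n$ nor on the number of strata.

### 4.4 Unbalanced Treatment Assignment

Let $\operatorname{dist}(f)=\min_h\|f-h\|_\infty$, where $h$ ranges over additive queries.

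**Theorem 4.** *Suppose $p$ is not balanced. There is a constant $\kappa_p>0$, depending only on $p$, such that for every finite outcome set and every query $f$,*
$$\kappa_p\operatorname{dist}(f)\le G_p(f)\le2\operatorname{dist}(f).$$

Thus any imbalance makes merging lossy for every nonadditive query. This holds even if the query involves only arms that are equally likely.

### 4.5 When Merging Is Lossless

Call a symmetric query *M-concave* if $\operatorname{hyp}(f)=0$. Condition (3) with $\delta=0$ is the local exchange axiom for the corresponding function of the outcome counts, so this agrees with the usual definition (Murota 2003, Chapter 6). These functions are the multiset form of valuated matroids (Dress and Wenzel 1992). Their relation to tree metrics is studied by Hirai and Murota (2004).

**Corollary 5.** *$G_p(f)=0$ if and only if either $f$ is additive, or $p$ is balanced and $f$ is an M-concave query plus an additive query. For $m=2$, "M-concave query" can be replaced by "tree metric".*

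This shows how special the lossless case of Theorem 1 is.

**Corollary 6.**

1. *Merging is lossless for both $f$ and $-f$ if and only if $f$ is additive.*
2. *Merging is lossless for the upper bound on $P(Z_1=z_1^*,\dots,Z_m=z_m^*)$ if and only if $m=n=2$, $z_1^*\ne z_2^*$ and $p$ is balanced.*
3. *For two balanced arms and $\mathcal Z=\{1,\dots,n\}$, the gap of $P(Z_1>Z_2)$ is exactly $1-2/n$.*

The last query is the ordinal analogue of $PNS$ studied by Lu, Ding and Dasgupta (2018). As its scale becomes finer, the worst-case loss approaches the whole unit interval.

Many lossless queries have symbolic bounds. A family $\mathcal L$ of subsets of $\mathcal Z$ is *laminar* if any two members are nested or disjoint. Let $N_A(z)$ count the arms with $z_x\in A$.

**Corollary 7.** *Let $p$ be balanced and $f=\sum_{A\in\mathcal L}\phi_A(N_A)$, where $\mathcal L$ is laminar and each $\phi_A$ is concave on $[0,m]$ and linear between consecutive integers. Then in every model*
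$$U^{\rm merge}=U^{\rm joint}=\sum_yP(y)\sum_{A\in\mathcal L}\phi_A\big(m\,q_y(A)\big).$$

For example, taking singletons and $\phi_A(t)=-\max\{0,t-m+1\}$ bounds the probability that the choice of treatment matters:
$$P(Z_1,\dots,Z_m\text{ are not all equal})\le\sum_yP(y)\min\big\{1,\ m\big(1-\max_aq_y(a)\big)\big\}.$$
For $\mathcal Z=\{1,\dots,n\}$, taking the sets $\{k,\dots,n\}$ and $\phi_A(t)=\min\{1,t\}$ gives a stratified Lai–Robbins bound:
$$E\max_xZ_x\le\sum_yP(y)\sum_{k=1}^n\min\big\{1,\ m\,P^E(Z\ge k\mid Y=y)\big\}.$$
Under balanced allocation, recovering the missing treatment labels could not improve either bound.

## 5 Discussion and Future Work

**Worst case and particular data.** A positive gap means that merging loses information in some model. It may still reach the joint-data bound in a particular application.

**Positivity.** Our lower bounds do not depend on zero probabilities. Mixing every profile with a small multiple of the uniform profile preserves equality of the data, and changes $U^{\rm joint}$ arbitrarily little.

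**Observed confounders.** Suppose both datasets record a discrete $C$, and the assumptions hold within each level with a known allocation. Both bounds then decompose over the levels, and our results apply to each. Balance is needed within levels.

**Open constants.** The best coefficient of $\operatorname{hyp}(f)$ in the upper bound of Theorem 3 lies between $m(m-1)/2$ and $5m(m-1)$. Theorem 2 shows that the smaller value is correct for $m=2$. We do not know it for larger $m$. The constant $\kappa_p$ in Theorem 4 comes from compactness and is not explicit.

**Conclusion.** In this setting, merging always reaches the joint-data upper bound on a nonadditive query precisely under balanced allocation and M-concavity up to additive terms. In all other cases some loss is unavoidable, even with unlimited samples.

# Appendix

Each section first states the lemmas it needs. The lemmas are proved in §F.

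## A Proof of Theorem 1

**Lemma 8.** *Let $K_p(f)=\max\{T_f(\nu)-T_f(\mu):\bar\nu=\bar\mu\}$.*

1. *Adding an additive query does not change $G_p$, and $|G_p(f)-G_p(f')|\le2\|f-f'\|_\infty$.*
2. *$G_p(f)\le K_p(f)$.*
3. *If $p$ is balanced and $f$ is symmetric, then $G_p(f)=K_p(f)$. Every difference $T_f(\nu)-T_f(\mu)$ with $\bar\nu=\bar\mu$ is realized by two models with the same data and $m$ strata.*

The $PNS$ query equals $\frac12\mathbb I(z_1\ne z_2)+\frac12(z_1-z_2)$. By Lemma 8 we may take $f=\frac12\mathbb I(z_1\neq z_2)$, and then by symmetry assume $p_1\ge p_2$. Describe a profile by its risks $s_x=\mu_x(1)$. The Fréchet bounds give
$$T_f=\tfrac12\big(1-|s_1+s_2-1|\big),\qquad T_{-f}=-\tfrac12|s_1-s_2|.$$

**Upper bounds.** Between two profiles with the same pooled law, $p_1\Delta s_1+p_2\Delta s_2=0$. Hence
$$|\Delta s_1+\Delta s_2|=(1-p_2/p_1)\,|\Delta s_2|\le(p_1-p_2)/p_1,$$
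and $K_p(f)\le(p_1-p_2)/(2p_1)$. Also $K_p(-f)\le\frac12$, because $T_{-f}\in[-\frac12,0]$.

**Lower bounds.** Let $Y$ be a fair coin, with risks $(s_1,s_2)$ in one stratum and $(1-s_1,1-s_2)$ in the other. Consider the three choices
$$(s_1,s_2)=(1,0),\qquad\big((p_1-p_2)/p_1,\ 1\big),\qquad(p_1,p_1).$$
Each gives target risks $\frac12,\frac12$ and external risks $p_1,p_2$. For $f$, the values of $U^{\rm joint}$ in the first two models differ by $(p_1-p_2)/(2p_1)$. For $-f$, the values in the first and third differ by $\frac12$. ∎

## B Proof of Theorem 2

**Lemma 9.** *For any $m$, if $p$ is balanced and $f$ is symmetric, then $G_p(f)\ge\operatorname{hyp}(f)$.*

For the converse we attach arms to outcomes as labels. An *item* is a pair $(x,a)$ with label $x$ and outcome $a$. A *bundle* is a multiset of $m$ items. It is a *transversal* if each label occurs once. A function $w$ on bundles is *$D$-exchangeable* if it satisfies (3) with items in place of outcomes and $D$ in place of $2\delta$.

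**Lemma 10.** *Let $p$ be balanced, $f$ symmetric, $\bar\mu=\bar\nu$ and $D=2\operatorname{hyp}(f)$. There are a $D$-exchangeable function $w$ and a random bundle $B$ such that:*

- *$w\le0$ on transversals;*
- *each label occurs once in $B$ in expectation;*
- *$E\,w(B)=T_f(\nu)-T_f(\mu)$.*

Let $m=2$ and apply Lemma 10. For $x=1,2$, let $M_x$ be the largest value of $w$ on bundles whose two labels are both $x$. Apply (3) with these two maximizing bundles on the left. All four bundles on the right are transversals, so $M_1+M_2\le D$.

Each label has expected count one. Therefore $B$ has labels $\{1,1\}$ and $\{2,2\}$ with a common probability $t\le\frac12$, and is otherwise a transversal. Thus
$$T_f(\nu)-T_f(\mu)=E\,w(B)\le t(M_1+M_2)\le D/2=\operatorname{hyp}(f).$$
Lemmas 8 and 9 give $G_p(f)=\operatorname{hyp}(f)$. The construction for Lemma 9 uses two strata and at most four outcomes. ∎

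## C Proof of Theorem 3

For $\lambda\in\mathbb R^m$, write $\lambda(B)=\sum_{(x,a)\in B}\lambda_x$.

**Lemma 11.** *Let $D\geq0$, and let $w$ be $D$-exchangeable and nonpositive on transversals. There is $\lambda$ with $\sum_x\lambda_x=0$ such that every bundle satisfies*
$$w(B)-\lambda(B)\le\tfrac52m(m-1)D.$$

**Symmetric queries.** The random bundle of Lemma 10 has $E\lambda(B)=\sum_x\lambda_x=0$. Hence Lemmas 8–11 give, for symmetric $f$,
$$\operatorname{hyp}(f)\le G_p(f)\le5m(m-1)\operatorname{hyp}(f).\tag{4}$$

**Asymmetry.** The number $\alpha=\operatorname{asym}(f)$ is the value of a linear program. Its dual provides a distribution $\rho$ on pairs $(z,\sigma)$ with
$$E_\rho[f(\sigma z)-f(z)]=\alpha,\qquad E_\rho[h(\sigma z)-h(z)]=0\quad\text{for all additive }h.$$
Let $Y=(z,\sigma)$ have law $\rho$. Set the potential outcomes equal to $z$ in one model and to $\sigma z$ in another. The second identity says that the target data agree. The external data agree because $p$ is balanced. The values of $U^{\rm joint}$ differ by $\alpha$, so $G_p(f)\ge\alpha$.

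Let $h$ attain the minimum defining $\alpha$. Using both $\sigma$ and $\sigma^{-1}$ gives $|(f-h)(\sigma z)-(f-h)(z)|\le\alpha$. Averaging over $\sigma$ gives $\|(f-h)-(f^s-h^s)\|_\infty\le\alpha$. Since $h^s$ is additive, Lemma 8 yields
$$|G_p(f)-G_p(f^s)|\le2\alpha.$$
Together with (4), this proves the upper bound. It also gives $\operatorname{hyp}(f)\le G_p(f)+2\alpha\le3G_p(f)$.

**Optimality of the order.** Let $n=m$, and let $f(z)$ count the pairs $i<j$ with $z_i=z_j$. Pairs involving $S$ contribute equally to the three sums in (3). What remains is (3) for the function $\mathbb I(a=a')$, so $\operatorname{hyp}(f)=1$.

The profile of $m$ distinct point masses has $T_f=0$. The profile of $m$ uniform laws has $T_f=\binom m2$. Their pooled laws agree and $0\le f\le\binom m2$, so Lemma 8 gives $G_p(f)=\binom m2$. ∎

## D Proof of Theorem 4

The upper bound follows from Lemma 8(1). The lower bound rests on the following lemma.

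**Lemma 12.** *If $p$ is not balanced and $G_p(f)=0$, then $f$ is additive.*

First fix $n$. On the finite-dimensional space of queries modulo additive queries, $\operatorname{dist}$ is a norm. The function $G_p$ is continuous and positively homogeneous there, and Lemma 12 makes it positive on the unit sphere. Hence $G_p\ge\kappa_{p,n}\operatorname{dist}$ for some $\kappa_{p,n}>0$. Put $\kappa=\min_{2\le n\le m+1}\kappa_{p,n}$.

Now let $n$ be arbitrary. Fix an outcome $o$ and define the additive query
$$h(z)=\sum_x f(o,\dots,o,z_x,o,\dots,o)-(m-1)f(o,\dots,o),$$
with $z_x$ in position $x$. Given $z\ne(o,\dots,o)$, let $f'$ be the restriction of $f$ to the outcome set $\{o,z_1,\dots,z_m\}$.

The difference $f(z)-h(z)$ is a linear functional of $f'$. It vanishes on additive queries, and its coefficients have total absolute value at most $2m$. Also $G_p(f')\le G_p(f)$, since every model on the smaller outcome set is a model on $\mathcal Z$. Therefore
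$$|f(z)-h(z)|\le2m\operatorname{dist}(f')\le2m\,G_p(f)/\kappa.$$
At $(o,\dots,o)$ the difference is zero. So we may take $\kappa_p=\kappa/(2m)$. ∎

## E Proofs of Corollaries 5–7

**Corollary 5.** Theorem 4 covers unbalanced $p$. For balanced $p$, Theorem 3 shows that the gap vanishes exactly when $\operatorname{asym}(f)=\operatorname{hyp}(f)=0$. This says that $f$ minus some additive query is symmetric and M-concave.

For $m=2$ and M-concave $f$, put $d(a,b)=f(a,b)-\frac12f(a,a)-\frac12f(b,b)$. This function has zero diagonal and satisfies (3) with $\delta=0$. Taking $b'=b$ gives the triangle inequality, and also taking $a'=a$ gives $d\ge0$. By Buneman's characterization, $d$ is a tree metric. Conversely, tree metrics satisfy (3) with $\delta=0$. ∎

**Corollary 6(1).** Additive queries are lossless at both ends. For the converse, Corollary 5 lets us assume that $p$ is balanced and $f$ is symmetric. By Lemma 8(3), $T_f$ and $T_{-f}$ depend only on the pooled law.

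Fix $z$ and let $q=\frac1m\sum_xe_{z_x}$. Comparison with the profile $(e_{z_1},\dots,e_{z_m})$ shows that the maximum and minimum of $Ef$ over couplings of $(q,\dots,q)$ both equal $f(z)$. The diagonal coupling then gives $f(z)=\frac1m\sum_xf(z_x,\dots,z_x)$, which is additive. ∎

**Corollary 6(2).** Theorem 1 gives sufficiency. Conversely, the indicator $f$ of $z^*$ is not additive, so $p$ must be balanced.

If $z^*=(a,\dots,a)$, then $f$ is symmetric. Take $S$ to consist of copies of $a$, with $a'=a$ and $b'=b\ne a$. Then (3) gives $\operatorname{hyp}(f)\ge\frac12$, so the gap is positive.

We may therefore assume $z_1^*\ne z_2^*$. Let $\sigma$ swap the first two arms. By Corollary 5, $d(z)=f(z)-f(\sigma z)$ is additive. If $m\ge3$, it vanishes whenever $z_3\ne z_3^*$. If $n\ge3$, it vanishes whenever $z_2\notin\{z_1^*,z_2^*\}$. In either case additivity forces $d$ not to depend on $z_1$. But $d(z^*)=1$, while replacing $z_1^*$ by $z_2^*$ gives $d=0$. Hence $m=n=2$. ∎

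**Corollary 6(3).** Subtract an additive term to obtain $f=\mathbb I(z_1>z_2)-(z_1-z_2)/n$. With $d=\mathbb I(z_1\ne z_2)$,
$$\tfrac1n\,d\le f\le\big(1-\tfrac1n\big)d.$$
The query $d$ is the metric on the leaves of a star. By Theorem 2 and Lemma 8(3), $T_d$ depends only on the pooled law. Since $T_d\le1$, we get $K_p(f)\le1-2/n$.

For equality, let $Y$ be uniform on $\mathcal Z$, and let $Y^+$ be its cyclic successor. The models $(Z_1,Z_2)=(Y,Y^+)$ and $(Z_1,Z_2)=(Y^+,Y)$ have the same data. Their joint-data bounds on $P(Z_1>Z_2)$ are $1/n$ and $1-1/n$. ∎

**Corollary 7.** Laminar concave functions are standard examples of M-concave functions (Murota 2003). To check this here, fix $S$, and put $k_A=N_A(S)$ and
$$\gamma_A=\phi_A(k_A+1)-\tfrac12\phi_A(k_A)-\tfrac12\phi_A(k_A+2)\ge0.$$
For some function $h$,
$$f(Saa')=h(a)+h(a')+\sum_A\gamma_A\,\big|\mathbb I(a\in A)-\mathbb I(a'\in A)\big|.$$
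The last sum is a path distance in the inclusion tree of $\mathcal L$, so $\operatorname{hyp}(f)=0$. Hence merging is lossless, and Lemma 8(3) gives $T_f(\mu)=T_f(q,\dots,q)$ for $q=\bar\mu$.

Jensen's inequality bounds this value by $\sum_A\phi_A(mq(A))$. Systematic sampling (Madow 1949) attains the bound, as follows. Order the outcomes so that each $A\in\mathcal L$ is consecutive, and divide $[0,m)$ into intervals of lengths $mq(a)$ in that order. For $V$ uniform on $[0,1)$, read the outcomes at $V,V+1,\dots,V+m-1$ and assign them to the arms in uniformly random order. Each arm has law $q$. Each $N_A$ is the floor or ceiling of its mean $mq(A)$, and $\phi_A$ is linear between these integers. ∎

## F Proofs for Auxiliary Lemmas

**Proof of Lemma 8.** An additive query shifts $U^{\rm joint}$ by an amount determined by the target data. Replacing $f$ with $f'$ changes $U^{\rm joint}$ by at most $\|f-f'\|_\infty$ in each model. This proves (1).

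Two models with the same data have the same stratum probabilities and pooled laws. Comparing them stratum by stratum proves (2).

For (3), let $\bar\mu=\bar\nu$, and let $Y$ be uniform over the $m$ cyclic shifts of the arms. Use the corresponding shifts of $\mu$ in one model and of $\nu$ in the other. In both, every target law and every pooled law equals $\bar\mu$. By symmetry of $f$, the joint-data bounds are $T_f(\mu)$ and $T_f(\nu)$. ∎

**Proof of Lemma 9.** Fix $S,a,a',b,b'$. In both profiles, let arms $3,\dots,m$ be point masses at the members of $S$. Put
$$\mu_1=\tfrac12(e_a+e_{a'}),\quad\mu_2=\tfrac12(e_b+e_{b'}),\qquad\nu_1=\tfrac12(e_a+e_b),\quad\nu_2=\tfrac12(e_{a'}+e_{b'}).$$
Then $\bar\mu=\bar\nu$. Every coupling of $\mu$ is a mixture of the two matchings between $(a,a')$ and $(b,b')$. So $2T_f(\mu)$ is the maximum on the right of (3). On the other hand, $2T_f(\nu)\ge f(Saa')+f(Sbb')$. By Lemma 8(3), inequality (3) holds with $\delta=G_p(f)$. ∎

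**Proof of Lemma 10.** Let $u$ attain the minimum in (1) for $\mu$, and define
$$w(B)=f(\text{outcomes of }B)-\sum_{(x,a)\in B}u_x(a).$$
The subtracted terms contribute equally to the three sums in (3), so $w$ is $D$-exchangeable. Feasibility of $u$ says that $w\le0$ on transversals.

Draw $m$ outcomes from an optimal coupling of $\nu$. Give each drawn outcome $a$ the label $x$ with probability $\mu_x(a)/\sum_{x'}\mu_{x'}(a)$. Since $\sum_x\nu_x=\sum_x\mu_x$, this is well defined, and the item $(x,a)$ has expected multiplicity $\mu_x(a)$ in the resulting bundle $B$. Each label therefore has expected count one, and
$$E\,w(B)=T_f(\nu)-\sum_{x,a}\mu_x(a)u_x(a)=T_f(\nu)-T_f(\mu).\qquad∎$$

**Proof of Lemma 11.** We adapt the exchange-graph argument of Murota (1996) to allow errors. A threshold that grows with the length of a cycle is used for a similar purpose by Brown et al. (2022).

For a bundle $A$, a member $r$ and an item $b$, define the *gain* $g_A(r,b)=w(A-r+b)-w(A)$. Repeated items count as separate members. Let $A'=A-r+b$, let $r'$ be another member of $A$, and let $b'$ be any item. Consider
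$$g_{A'}(r',b'),\qquad g_A(r',b'),\qquad g_A(r,b')+g_A(r',b)-g_A(r,b).\tag{5}$$
Adding $w(A)+w(A')$ to these numbers gives the three sums in (3) for $S=A-r-r'$ and the items $r,r',b,b'$. Thus *each number in (5) is at most $D$ plus the larger of the other two*.

Let $R=\{r_1,\dots,r_m\}$ maximize $w$ among transversals, where $r_i$ has label $i$. On the complete directed graph of labels, including loops, assign the weights
$$W_{ij}=\max\{g_R(r_i,b): b\text{ has label }j\}.$$
Then $W_{ii}=0$. *Reweighting* $w$ to $w-\lambda$ changes $W_{ij}$ to $W_{ij}+\lambda_i-\lambda_j$. It preserves exchangeability, the maximality of $R$, and the total weight of every cycle.

*Step 1: every simple cycle of length $\ell$ has mean edge weight at most $2(\ell-1)D$.*

This holds for $\ell=1$. Suppose it fails, and take a shortest failing cycle, say $1\to2\to\dots\to\ell\to1$, with mean $\tau>2(\ell-1)D$. For this step only, reweight so that each of its edges has weight $\tau$. Choose $b_i$ with label $i+1$ (cyclically) and $g_R(r_i,b_i)=\tau$.

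For distinct $i,j\le\ell$, the edge $i\to j+1$ followed by the original edges from $j+1$ to $i$ is a cycle of some length $k\le\ell-1$. Minimality gives
$$g_R(r_i,b_j)\le W_{i,j+1}\le2k(k-1)D-(k-1)\tau\le0.$$

Let $R_t$ result from replacing $r_1,\dots,r_t$ by $b_1,\dots,b_t$. We claim that for $0\le t<\ell$ and $t<i,j\le\ell$,
$$g_{R_t}(r_i,b_i)\ge\tau-tD,\qquad g_{R_t}(r_i,b_j)\le tD\quad(i\ne j).\tag{6}$$
We have shown this for $t=0$. Assume it for some $t\le\ell-2$, so that $\tau>2(t+1)D$. Apply (5) with
$$A=R_t,\qquad(r,b)=(r_{t+1},b_{t+1}),\qquad(r',b')=(r_i,b_j),\qquad i,j>t+1.$$
The third number is at most $3tD-\tau<(t-2)D$.

- If $i\ne j$, the second number is at most $tD$. So the first is at most $(t+1)D$.
- If $i=j$, the second number is at least $\tau-tD>(t+2)D$, which exceeds the third by more than $D$. So the first is at least the second minus $D$, and hence at least $\tau-(t+1)D$.

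This proves (6). Summing the successive gains,
$$w(R_\ell)-w(R)\ge\sum_{t=0}^{\ell-1}(\tau-tD)>0.$$
But $R_\ell$ is a transversal, contradicting the choice of $R$.

*Step 2: choice of $\lambda$.*

Put $\varepsilon=2(m-1)D$. By Step 1, the weights $W_{ij}-\varepsilon$ have no positive cycle. Let $\lambda_j$ be the largest total of these weights along a possibly empty walk ending at $j$. Then $W_{ij}+\lambda_i-\lambda_j\le\varepsilon$. Shift $\lambda$ to have sum zero, and reweight. Now $w(R)\le0$, and every gain at $R$ is at most $\varepsilon$.

*Step 3: an arbitrary bundle $B$.*

Transform $R$ into $B$ by $m$ swaps. Each swap removes a remaining member of $R$ and inserts an unused member of $B$, choosing the pair with the largest gain.

Suppose this gain is $\gamma$. For every pair still available afterwards, the second and third numbers in (5) are at most $\gamma$. So the next gain is at most $\gamma+D$. The first gain is at most $\varepsilon$. For the reweighted function, therefore,
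$$w(B)\le w(R)+m\varepsilon+\binom m2D\le\tfrac52m(m-1)D.\qquad∎$$

**Proof of Lemma 12.** Since $G_p(f)=0$, any two models with the same data have the same $U^{\rm joint}$.

*Step 1: after subtracting an additive query, $T_f$ depends only on the pooled law.*

By (1), $T_f$ agrees with a linear function on all profiles near some profile $\eta$ with positive entries. Subtract the corresponding additive query, so that $T_f=0$ near $\eta$.

Let $\bar\mu=\bar\nu$. For small $\epsilon>0$, the profile $\eta'=\eta+\epsilon(\mu-\nu)$ also has $T_f(\eta')=0$. Take two strata with probabilities in the ratio $\epsilon:1$. The models with profiles $(\mu,\eta)$ and $(\nu,\eta')$ have the same target and external data. Hence $T_f(\mu)=T_f(\nu)$.

Thus $T_f(\mu)=F(\bar\mu)$, where $F(q)=T_f(q,\dots,q)$ is concave and piecewise linear. In particular,
$$f(z)=F\Big(\sum_xp_xe_{z_x}\Big).\tag{7}$$
If $F$ is affine, then $f$ is additive and we are done.

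*Step 2: $F$ is affine.*

Consider the polyhedron $Q=\{(q,t):q\text{ is a distribution on }\mathcal Z,\ t\le F(q)\}$. It is the convex hull of its vertices plus the downward ray. If $F$ is not affine, $Q$ therefore has a vertex $(v,F(v))$ where $v$ is not a point mass.

Let $\mu$ be any profile with $\bar\mu=v$, and take an optimal coupling of it. By (7), the random point
$$\Big(\sum_xp_xe_{Z_x},\ f(Z_1,\dots,Z_m)\Big)$$
lies in $Q$. Its mean is the vertex $(v,F(v))$. Hence
$$\sum_xp_xe_{Z_x}=v\quad\text{almost surely.}\tag{8}$$

Applying this to $(v,\dots,v)$ gives a nonconstant tuple $z$ with $\sum_xp_xe_{z_x}=v$. There are arms $i,j$ with $z_i\ne z_j$ and $p_i<p_j$. Otherwise, all arms with different outcomes would have equal probabilities. Any two arms with the same outcome both differ from a third arm, so $p$ would be balanced.

Now define
$$\mu_i=e_{z_j},\qquad\mu_j=\frac{p_i}{p_j}e_{z_i}+\Big(1-\frac{p_i}{p_j}\Big)e_{z_j},\qquad\mu_x=e_{z_x}\quad(x\ne i,j).$$
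Its pooled law is $v$. In its only coupling, $Z_j$ takes two values with positive probability and all other coordinates are constant. This contradicts (8). ∎
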